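# A SHORT PROOF OF THE SHARP RITZ VALUE ESTIMATES FOR RESTARTED KRYLOV SUBSPACE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restarted Krylov subspace eigensolver for a pair of symmetric positive definite matrices replaces its iterate by the best Ritz vector from a $k$-dimensional Krylov subspace. Sharp estimates for one such step were obtained by Zhou and Neymeyr [Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446] from the geometry of ellipsoids and from inductions over divided differences. We give a short, self-contained proof. It consists of an exchange of one interpolation node, a termwise estimate of one sum, and, for the sharpness, one application of the Cauchy-Schwarz inequality. The proof covers every $k\ge2$ and every open interval between neighboring eigenvalues that contains the current Rayleigh quotient. The additional assumptions previously made for $k>3$ outside the first interval are not needed.

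**Key words.** Krylov subspace, Rayleigh quotient, Ritz value, Lagrange interpolation, sharp convergence estimate.

**AMS subject classifications.** 65F15, 41A10

## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $Ax=\lambda Mx$. The smallest of them is the minimum of the Rayleigh quotient
$$\rho(x)=(x,Ax)/(x,Mx).$$
A restarted Krylov subspace iteration approaches this minimum by repeating the step $x\mapsto x'$, where
$$x' \text{ minimizes } \rho(\cdot) \text{ in } \operatorname{span}\{x,A^{-1}Mx,\dots,(A^{-1}M)^{k-1}x\}\setminus\{0\} \tag{1.1}$$
for a fixed $k\ge2$. If $\rho(x)\in(\lambda_i,\lambda_{i+1})$, then the progress of the step is measured by
$$\Delta_{i,i+1}(\theta)=(\theta-\lambda_i)/(\lambda_{i+1}-\theta).$$
Estimates in this measure can be applied recursively. Knyazev [4] proved a Chebyshev-type estimate for $i=1$, and Neymeyr and Zhou [6] extended it to all $i$. For $k>2$ the Chebyshev factor is in general not the best one for a given spectrum. The best factor is the subject of [7], whose main theorem [7, Theorem 3.8] is reproved here.

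### 1.1. The standard eigenvalue problem and the known sharp estimates

As in [6, 7], the analysis is carried out for a single matrix and translated to $(A,M)$ at the end. The following setting is used throughout.

Let $H$ be a real symmetric matrix with the distinct eigenvalues $\mu_1>\dots>\mu_m$ and the Rayleigh quotient $\mu(y)=y^THy/y^Ty$. For $y\neq0$ we write $y=\sum_{j=1}^m w_j$, where $w_j$ is the orthogonal projection of $y$ onto the eigenspace of $\mu_j$. With the space $\mathbb P_{k-1}$ of real polynomials of degree at most $k-1$, let
$$\mathcal K=\mathcal K_H^k(y)=\{q(H)y\,;\ q\in\mathbb P_{k-1}\}.$$
Let $y'$ be a Ritz vector for the largest Ritz value of $H$ in $\mathcal K$, that is, a maximizer of $\mu(\cdot)$ in $\mathcal K\setminus\{0\}$. For $\mu(y)\in(\mu_{i+1},\mu_i)$ the quantity to be bounded is
$$Q_i(y):=\left(\frac{\mu_i-\mu(y')}{\mu(y')-\mu_{i+1}}\right)\left(\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}\right)^{-1}.$$

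For a set $N$ of $k$ real nodes $t_1>\dots>t_k$, define $p_N\in\mathbb P_{k-1}$ by $p_N(t_j)=(-1)^{j-1}$. If $i\le m-k$ and $J$ is a $(k-2)$-element subset of $\{i+2,\dots,m-1\}$, then $p_J$ denotes this polynomial for the nodes $\mu_{i+1}$, $\mu_j$ $(j\in J)$, and $\mu_m$. We put
$$P_i:=\min_J\,p_J(\mu_i). \tag{1.2}$$
In this notation the main results of [7] read as follows.

**Theorem 1.1** (Zhou and Neymeyr). *Let $H$ be positive definite, $k>2$, and $\mu(y)\in(\mu_{i+1},\mu_i)$.*

*(i) If $i=1\le m-k$, then $Q_1(y)\le P_1^{-2}$, and this bound is sharp.*

*(ii) Let $k=3$. If $i>m-3$, then $\mu(y')\ge\mu_i$. Otherwise $Q_i(y)\le P_i^{-2}$, this bound is sharp, and an optimal interior node in (1.2) is an eigenvalue nearest to $(\mu_{i+1}+\mu_m)/2$.*

*(iii) The Chebyshev bound $Q_i(y)\le[T_{k-1}(1+2\gamma_i)]^{-2}$ with $\gamma_i=(\mu_i-\mu_{i+1})/(\mu_{i+1}-\mu_m)$ is sharp if all extreme points in $(\mu_m,\mu_{i+1})$ of the shifted Chebyshev polynomial*
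$$C(t)=T_{k-1}\big(1+2(t-\mu_{i+1})/(\mu_{i+1}-\mu_m)\big) \tag{1.3}$$
*are eigenvalues of $H$.*

For $i>1$ and $k>3$, the bound $Q_i(y)\le P_i^{-2}$ is given in [7, Lemma 3.3] under additional assumptions: $w_i$ must be nonzero, and the second largest Ritz value of $H$ in $\operatorname{span}\{w_i,\mathcal K\}$ must not exceed $\mu_{i+1}$. We prove the bound and its sharpness without them.

### 1.2. Relation to the analyses by Zhou and Neymeyr, Knyazev, and Greenbaum

The only earlier proof of Theorem 1.1 known to us is that in [7]. It passes to a $(k+1)$-dimensional subspace and uses strict interlacing of Ritz values. It then computes the point at which a hyperplane touches an ellipsoid, and it returns from Ritz values to eigenvalues by two inductions over Newton tables. All sharpness statements rest on the ellipsoid computation. Our proof uses none of these steps. Its three ingredients have the following origins.

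First, Lemma 2.1 shows that an optimal $p_J$ is bounded by one in modulus at *all* of $\mu_{i+1},\dots,\mu_m$. This is the main source of the simplification. In [7] this property is proved for $k=3$ by the symmetry of a parabola and is checked for $k=4$ in a numerical example. Our argument is the classical exchange step of discrete Chebyshev approximation, associated with de la Vallée Poussin and Remez; see [1].

Second, Lemma 3.1 turns such a polynomial into a Ritz value estimate. This principle is known. For $i=1$ it is found in Knyazev's work [4] and [3, Theorem 1.1.1]; the latter credits a 1984 publication by Lebedev, Bakhvalov, et al. For general $i$ it is used in [6] and [7, Theorem 3.6]. The derivation in [7] constructs an auxiliary vector in a two-dimensional subspace and applies a reweighting lemma three times. We replace it by a termwise estimate of one sum.

Third, the sharpness is shown by explicit vectors whose largest Ritz value is known exactly. Their weights are modeled on Greenbaum's worst-case initial error for the conjugate gradient method [2]; see also Liesen and Tichý [5]. Sums of absolute values of Lagrange polynomials describe the worst case there as well. The analogy between eigenvalue iterations and the conjugate gradient method is already discussed in [3, Section 1.5].

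No result from these works is assumed in the proofs below.

### 1.3. Overview of the paper

Section 2 contains the exchange argument. The sharp estimate is proved in Sections 3.1 and 3.2. Section 3.3 derives the explicit forms and recovers the intermediate estimate [7, Theorem 3.1], and Section 3.4 returns to the pair $(A,M)$. Section 4 gives a small example.

## 2. Auxiliary arguments on interpolating polynomials

Let $k\ge2$, let $N=\{t_1>\dots>t_k\}$, and let
$$l_j(t)=\prod_{r\ne j}\frac{t-t_r}{t_j-t_r},\qquad j=1,\dots,k,$$
be the Lagrange basis. For $t>t_1$ all numerators are positive, and exactly $j-1$ denominators are negative. Thus the interpolation formula for $q\in\mathbb P_{k-1}$ and its special case $q=p_N$ read
$$q(t)=\sum_{j=1}^k(-1)^{j-1}q(t_j)\,|l_j(t)|,\qquad p_N(t)=\sum_{j=1}^k|l_j(t)|\qquad(t>t_1). \tag{2.1}$$
In particular, $p_N$ increases strictly on $[t_1,\infty)$, starting from $p_N(t_1)=1$.

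**Lemma 2.1.** *Let $S\subset\mathbb R$ be a finite set with at least $k$ elements, and let $a>\max S$. If $N$ minimizes $p_N(a)$ among all $k$-element subsets of $S$, then $|p_N|\le1$ on $S$, and $N$ contains $\max S$ and $\min S$.*

*Proof.* The polynomial $p=p_N$ has a zero between any two neighboring nodes, and by its degree it has no others. These $k-1$ zeros cut the real line into $k$ open intervals $I_1,\dots,I_k$, where $t_j\in I_j$ and $p$ has the sign $(-1)^{j-1}$ on $I_j$.

Suppose that $|p(s)|>1$ for some $s\in S$, say $s\in I_j$. Replacing $t_j$ by $s$ preserves the order of the nodes and gives a set $\widetilde N\subseteq S$ with Lagrange basis $\widetilde l_1,\dots,\widetilde l_k$. Formula (2.1) for $\widetilde N$ and $q=p$ yields
$$p(a)=p_{\widetilde N}(a)+\big(|p(s)|-1\big)\,|\widetilde l_j(a)|>p_{\widetilde N}(a),$$
which contradicts the minimality. Hence $|p|\le1$ on $S$.

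Since all zeros of $p$ lie in $(t_k,t_1)$ and $|p(t_1)|=|p(t_k)|=1$, we have $|p|>1$ outside $[t_k,t_1]$. Therefore $S\subset[t_k,t_1]$. □

## 3. Sharp Ritz value estimates

### 3.1. An estimate for a given polynomial

**Lemma 3.1.** *Let $\mu(y)\in(\mu_{i+1},\mu_i)$. If $p\in\mathbb P_{k-1}$ and $P>0$ satisfy*
$$|p(\mu_j)|\ge P\ \text{ for } j\le i,\qquad |p(\mu_j)|\le1\ \text{ for } j>i,$$
*then $Q_i(y)\le P^{-2}$.*

*Proof.* Put $\nu=\mu(y)$ and $\theta=\mu(y')\ge\nu$. If $\theta\ge\mu_i$, then $Q_i(y)\le0$. Otherwise the function
$$g(t)=\frac{t-\theta}{t-\nu}=1-\frac{\theta-\nu}{t-\nu}$$
is positive and nondecreasing on each of the intervals $(-\infty,\mu_{i+1}]$ and $[\mu_i,\infty)$, and $Q_i(y)=g(\mu_i)/g(\mu_{i+1})$.

The numbers $c_j=(\mu_j-\nu)\|w_j\|^2$ are nonnegative for $j\le i$, nonpositive for $j>i$, and not all zero. Their sum is $y^T(H-\nu I)y=0$. Hence $c:=\sum_{j\le i}c_j=-\sum_{j>i}c_j>0$. As $z=p(H)y$ belongs to $\mathcal K$, we obtain
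$$0\ \ge\ z^T(H-\theta I)z=\sum_{j=1}^m p(\mu_j)^2g(\mu_j)\,c_j\ \ge\ c\,\big(P^2g(\mu_i)-g(\mu_{i+1})\big).$$
This is the assertion. □

### 3.2. The sharp estimate in terms of the eigenvalues of $H$

**Theorem 3.2.** *Let $H$ be real symmetric, $k\ge2$, and $1\le i<m$.*

*(a) If $i>m-k$, then $\mu(y')\ge\mu_i$ for all $y$ with $\mu(y)\in(\mu_{i+1},\mu_i)$.*

*(b) If $i\le m-k$, then all $y$ with $\mu(y)\in(\mu_{i+1},\mu_i)$ satisfy*
$$\frac{\mu_i-\mu(y')}{\mu(y')-\mu_{i+1}}\le\Big(\min_J\,p_J(\mu_i)\Big)^{-2}\,\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}. \tag{3.1}$$

*(c) The estimate (3.1) is sharp. For each minimizing $J$, the invariant subspace associated with $\mu_i$, $\mu_{i+1}$, $\mu_j$ $(j\in J)$, and $\mu_m$ contains a family of vectors $y$ along which $\mu(y)$ tends to $\mu_i$ from below and $Q_i(y)\to P_i^{-2}$.*

*Proof.* (a) The polynomial $q(t)=\prod_{j>i}(t-\mu_j)$ has degree $m-i\le k-1$. The vector $q(H)y=\sum_{j\le i}q(\mu_j)w_j\in\mathcal K$ is nonzero because $\mu(y)>\mu_{i+1}$, and its Rayleigh quotient is at least $\mu_i$.

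(b) Apply Lemma 2.1 to $S=\{\mu_{i+1},\dots,\mu_m\}$ and $a=\mu_i$. A minimizing set $N$ contains $\mu_{i+1}$ and $\mu_m$, so that $p_N(\mu_i)=P_i$. Moreover, $|p_N|\le1$ on $S$, and $p_N(\mu_j)\ge P_i$ for $j\le i$ by monotonicity. Lemma 3.1 gives (3.1).

(c) Let $t_1>\dots>t_k$ be the nodes of a minimizing $p_J$. Put $P=P_i>1$ and $\omega_j=|l_j(\mu_i)|$, so that $\sum_j\omega_j=P$ by (2.1). Choose unit eigenvectors $u_0,u_1,\dots,u_k$ for $\mu_i,t_1,\dots,t_k$. For $\theta\in(\mu_{i+1},\mu_i)$ define
$$y_\theta=\frac{u_0}{\sqrt{\mu_i-\theta}}+\sum_{j=1}^k\sqrt{\frac{P\,\omega_j}{\theta-t_j}}\;u_j. \tag{3.2}$$
Every $z=q(H)y_\theta$ with $q\in\mathbb P_{k-1}$ satisfies
$$z^T(H-\theta I)z=q(\mu_i)^2-P\sum_{j=1}^k\omega_j\,q(t_j)^2. \tag{3.3}$$
By (2.1) and the Cauchy-Schwarz inequality,
$$q(\mu_i)^2\le\Big(\sum_{j=1}^k\omega_j|q(t_j)|\Big)^2\le P\sum_{j=1}^k\omega_j\,q(t_j)^2 .$$
So (3.3) is nonpositive, and it vanishes for $q=p_J$. Hence the largest Ritz value in $\mathcal K_H^k(y_\theta)$ is exactly $\theta$.

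Let $\nu=\mu(y_\theta)$. For $q=1$, equation (3.3) reads $(\theta-\nu)\|y_\theta\|^2=P^2-1$. Since $\|y_\theta\|^2\ge1/(\mu_i-\theta)$, it follows that
$$0<\mu_i-\nu\le P^2(\mu_i-\theta).$$
Thus $\nu\to\mu_i$ as $\theta\to\mu_i$. For $\theta$ close to $\mu_i$, part (b) applies, and
$$P^{-2}\ \ge\ Q_i(y_\theta)=\frac{\mu_i-\theta}{\mu_i-\nu}\cdot\frac{\nu-\mu_{i+1}}{\theta-\mu_{i+1}}\ \ge\ P^{-2}\,\frac{\nu-\mu_{i+1}}{\theta-\mu_{i+1}}\ \longrightarrow\ P^{-2}.\qquad\square$$

### 3.3. Explicit and minimization-free forms

The remaining parts of Theorem 1.1 only require an evaluation of $P_i$. The condition in part (iii) turns out to be necessary as well.

**Corollary 3.3.** *Let $k\ge2$ and $i\le m-k$.*

*(a) For $k=3$, the set $J=\{\xi\}$ is a minimizer in (1.2) if and only if $\mu_\xi$ is nearest to $(\mu_{i+1}+\mu_m)/2$ among $\mu_{i+2},\dots,\mu_{m-1}$.*

*(b) It holds that $T_{k-1}(1+2\gamma_i)\le P_i$, so that (3.1) implies the Chebyshev bound. That bound is sharp if and only if the $k-2$ extreme points of (1.3) in $(\mu_m,\mu_{i+1})$ are eigenvalues of $H$.*

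*Proof.* (a) The interpolation conditions give
$$p_{\{\xi\}}(t)=1+\frac{2(t-\mu_{i+1})(t-\mu_m)}{(\mu_{i+1}-\mu_\xi)(\mu_\xi-\mu_m)}.$$
At $t=\mu_i$ the numerator is positive and independent of $\xi$. The denominator is positive and equals $\frac14(\mu_{i+1}-\mu_m)^2-\big(\mu_\xi-\frac12(\mu_{i+1}+\mu_m)\big)^2$.

(b) Take $t_j$ and $\omega_j>0$ as in the proof of Theorem 3.2(c). Since $|C|\le1$ on $[\mu_m,\mu_{i+1}]$, formula (2.1) shows that
$$1<T_{k-1}(1+2\gamma_i)=C(\mu_i)=\sum_{j=1}^k(-1)^{j-1}C(t_j)\,\omega_j\le P_i .$$
By Theorem 3.2, the Chebyshev bound is sharp exactly if $C(\mu_i)=P_i$. This equality forces $|C(t_j)|=1$ for all $j$, so the eigenvalues $t_2,\dots,t_{k-1}$ are the interior extreme points of $C$. Conversely, if these extreme points are eigenvalues, then $C=p_J$ for their index set $J$, and hence $P_i\le C(\mu_i)$. □

The hypothesis of Theorem 1.1(iii) places $k$ eigenvalues in $[\mu_m,\mu_{i+1}]$ and thus implies $i\le m-k$. Theorem 1.1 is therefore completely proved.

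The ellipsoid analysis in [7] also yields an intermediate estimate in terms of Ritz values; see [7, Theorem 3.1 and Lemma 3.3]. We have not needed it, but it is a special case of Theorem 3.2.

**Corollary 3.4.** *Let $k\ge2$, $\mu(y)\in(\mu_{i+1},\mu_i)$, and $w_i\ne0$, and suppose that $\mathcal K$ is not $H$-invariant. Then $\mathcal U=\operatorname{span}\{w_i,\mathcal K\}$ has dimension $k+1$. If the Ritz values $\alpha_1\ge\dots\ge\alpha_{k+1}$ of $H$ in $\mathcal U$ satisfy $\alpha_2\le\mu_{i+1}$, then they are distinct, and with $N=\{\alpha_2,\dots,\alpha_{k+1}\}$,*
$$\frac{\alpha_1-\mu(y')}{\mu(y')-\alpha_2}\le[\,p_N(\alpha_1)\,]^{-2}\,\frac{\alpha_1-\mu(y)}{\mu(y)-\alpha_2}. \tag{3.4}$$
*No smaller factor depending only on $\alpha_1,\dots,\alpha_{k+1}$ is possible. For $i=1$ the conditions $w_1\ne0$ and $\alpha_2\le\mu_2$ hold automatically.*

*Proof.* At least $k+1$ of the $w_j$ are nonzero, since otherwise $\mathcal K$ would be their span and thus invariant. So $v=y-w_i$ generates a $k$-dimensional space $\mathcal V=\mathcal K_H^k(v)$, and $\mathcal U$ is the orthogonal sum of $\operatorname{span}\{w_i\}$ and $\mathcal V$.

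Let $\widehat H=\Pi H|_{\mathcal U}$, where $\Pi$ is the orthogonal projector onto $\mathcal U$. This symmetric operator has the eigenpair $(\mu_i,w_i)$ and hence leaves $\mathcal V$ invariant. For $r\le k-1$ we have $\widehat H^ry=H^ry$ and $\widehat H^rv=H^rv$. Thus $v$ is a cyclic vector of $\widehat H|_{\mathcal V}$, whose $k$ eigenvalues are therefore distinct. If $\alpha_2\le\mu_{i+1}$, then $\alpha_1=\mu_i$, these $k$ eigenvalues are $\alpha_2,\dots,\alpha_{k+1}$, and $\mu(y)\in(\alpha_2,\alpha_1)$.

Now apply Theorem 3.2 to the first eigenvalue interval of $\widehat H$, for which there is only one set $J$. Part (b) gives (3.4). By part (c), equality is approached by the vectors (3.2) formed for $\widehat H$. They have $k+1$ nonzero eigencomponents, so they lead to the same values $\alpha_j$.

Finally, for $i=1$ the inequality $\mu(y)>\mu_2$ forces $w_1\ne0$. The space $\mathcal V$ is orthogonal to the eigenspace of $\mu_1$, which gives $\alpha_2\le\mu_2$. □

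### 3.4. Estimates for the generalized eigenvalue problem

The following statement contains [7, Theorem 3.8].

**Theorem 3.5.** *Let $A,M$ be symmetric and positive definite, and let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $(A,M)$. Let $k\ge2$ and $\rho(x)\in(\lambda_i,\lambda_{i+1})$, and let $x'$ be given by (1.1). If $i>m-k$, then $\rho(x')\le\lambda_i$. If $i\le m-k$, then the following assertions hold, where $p_J$, $\gamma_i$, and $C$ are formed with $\mu_j=\lambda_j^{-1}$.*

*(i) With $J$ ranging over the $(k-2)$-element subsets of $\{i+2,\dots,m-1\}$,*
$$\Delta_{i,i+1}\big(\rho(x')\big)\le\Big(\min_J\,p_J(\lambda_i^{-1})\Big)^{-2}\Delta_{i,i+1}\big(\rho(x)\big).$$
*For each minimizing $J$, the factor is attained in the limit $\rho(x)\to\lambda_i$ along suitable vectors in the invariant subspace associated with $\lambda_i$, $\lambda_{i+1}$, $\lambda_j$ $(j\in J)$, and $\lambda_m$.*

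*(ii) For $k=3$, the minimizers are the sets $J=\{\xi\}$ for which $\lambda_\xi^{-1}$ is nearest to $(\lambda_{i+1}^{-1}+\lambda_m^{-1})/2$.*

*(iii) The estimate in (i) remains valid with the factor $[T_{k-1}(1+2\gamma_i)]^{-2}$. This factor is sharp if and only if all extreme points of $C$ in $(\lambda_m^{-1},\lambda_{i+1}^{-1})$ are reciprocals of eigenvalues of $(A,M)$.*

*Proof.* Put $H=A^{-1/2}MA^{-1/2}$ and $y=A^{1/2}x$. Then $H$ has the eigenvalues $\mu_j=\lambda_j^{-1}$. Furthermore, $H^ry=A^{1/2}(A^{-1}M)^rx$ for $r\ge0$, and $\mu(A^{1/2}v)=1/\rho(v)$ for all $v\ne0$. So we may take $y'=A^{1/2}x'$. The identity
$$\frac{\mu_i-\tau^{-1}}{\tau^{-1}-\mu_{i+1}}=\frac{\lambda_{i+1}}{\lambda_i}\,\Delta_{i,i+1}(\tau),\qquad 0<\tau<\lambda_{i+1},$$
shows that $Q_i(y)=\Delta_{i,i+1}(\rho(x'))/\Delta_{i,i+1}(\rho(x))$. The assertions are now those of Theorem 3.2 and Corollary 3.3. □

## 4. A numerical example

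We illustrate the construction with the test matrix $H=\operatorname{diag}(10,9,8,7,6.5,3,2,1)$ from [7]. We choose $k=4$ and $i=2$, a case outside Theorem 1.1. The nodes $N=\{8,6.5,3,1\}$ give
$$p_N(t)=(2t^3-27t^2+103t-99)/21,\qquad p_N(7)=-5/7,\qquad p_N(2)=5/7.$$
Thus $|p_N|\le1$ at all eigenvalues below $\mu_2=9$. Formula (2.1), applied to $q=p_N$ with any other admissible node set, shows that $N$ is optimal. The weights are $(\omega_1,\dots,\omega_4)=(176,128,44,15)/77$, and $P_2=33/7$.

The sharp factor is therefore $49/1089\approx0.04500$, whereas the Chebyshev factor is $[T_3(9/7)]^{-2}\approx0.04636$. Table 4.1 shows how the vectors (3.2) approach the sharp factor. Its entries follow from $\mu(y_\theta)=\theta-(P_2^2-1)/\|y_\theta\|^2$.

*Table 4.1. One step from the vectors $y_\theta$.*

| $\theta=\mu(y_\theta')$ | 8.9 | 8.99 | 8.999 | 8.9999 |
|---|---|---|---|---|
| $\mu(y_\theta)$ | 8.0777 | 8.8048 | 8.9781 | 8.9978 |
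| $Q_2(y_\theta)$ | 0.00936 | 0.04164 | 0.04466 | 0.04496 |

## 5. Conclusion

The sharp single-step estimates of Zhou and Neymeyr follow from Lagrange interpolation and the maximizing property of the largest Ritz value. The minimization that defines their convergence factor forces the interpolating polynomial to be bounded by one at $\mu_{i+1},\dots,\mu_m$. This gives the upper bound, and the Lagrange weights of the same nodes give vectors that attain it in the limit. The argument is the same for every $k\ge2$ and every interval between neighboring eigenvalues. Like the original result, it concerns the iteration with the exact inverse of $A$.
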